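\documentclass[onecolumn,amsmath,amssymb,prl]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Intrinsic Dimension of Activity and a Sharp Recording Threshold in Random Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent network of $N$ units visits only a small part of its state space. For random networks, the linear dimension of this part is known from a cavity calculation. Its intrinsic dimension has only been estimated, by inserting Lyapunov exponents into the conjectural Kaplan--Yorke formula. Here, we prove that formula for the network of Sompolinsky, Crisanti, and Sommers in its chaotic mean-field state, for every coupling strength $g>1$ and every time step $0<h\le1$. In the limit of large size, then long time, then fine resolution, activity has dimension $DN$, where $0<D<1$ is the zero of the integrated Lyapunov spectrum. Pesin's formula for the entropy rate holds in the same limit. The number $D$ is also a sharp threshold for recording. Given the couplings, a snapshot of any fraction $p>D$ of the units determines all the others, whereas no choice of a fraction $p<D$ does so, even at infinite precision.
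\end{abstract}

\maketitle

How many numbers are needed to describe the state of a neural circuit, and how many of its neurons must be observed to know the rest? These questions underlie the interpretation of population recordings \cite{gao,jazayeri} and attempts to predict activity from measured connectivity \cite{beiran}. A natural place to answer them is the chaotic random network of Ref.~\cite{scs}, whose single-unit statistics are given by dynamical mean-field theory (DMFT).

Clark, Abbott, and Litwin-Kumar \cite{cal} calculated the participation ratio of this network, noting that a low dimension allows the state to be inferred from few units. Later work described the whole covariance matrix \cite{shen,clarklin}. These results concern linear subspaces, and activity may occupy a curved or fractal set of quite different dimension. The standard estimate of that dimension is the Kaplan--Yorke formula \cite{ky}, which counts how many leading Lyapunov exponents sum to zero. The exponents have been computed numerically \cite{engelken} and, recently, by mean-field methods \cite{clarklyap,wang}. These studies adopt the Kaplan--Yorke formula, and Pesin's formula for the entropy rate \cite{pesin}, without deriving them.

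For smooth systems of fixed size, the Kaplan--Yorke value is an upper bound on the dimension \cite{douady,ledrappier}. Equality holds for hyperbolic Sinai--Ruelle--Bowen measures on surfaces \cite{young} and for nondegenerate compositions of independent random maps \cite{ly}, the analogue of a feedforward network. It can fail for particular deterministic maps \cite{groger}. A recurrent network applies the same couplings at every step, so its sheets of activity could overlap systematically. Ruling this out requires an argument that is uniform in $N$.

In this Letter, we give such an argument. We run the network twice and follow the part of the second run that probes the couplings in a direction not used before. Negative moments of this innovation turn out to be governed by the full Lyapunov spectrum. This proves the Kaplan--Yorke and Pesin formulae at large $N$ and identifies the fraction of units that must be recorded.

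\textit{Model \& Main Results.}---Fix $g>1$ and a time step $h\in(0,1]$. Put $a=1-h$ and $\phi=\tanh$, and let the $J_{ij}$ be independent centered Gaussians of variance $g^2/N$. The dynamics are
\begin{equation}
x(t+1)=a\,x(t)+h\big[\chi_tJ\phi(x(t))+I(t)\big].
\label{eq:model}
\end{equation}
With $\chi_t=1$ and $I=0$, this is the network of Ref.~\cite{scs} in the discretization used in Refs.~\cite{engelken,clarklyap}.

The terms $\chi_t$ and $I(t)$ serve only to start the network. A \emph{start-up} consists of numbers $\chi_t\in(0,1]$ tending to $1$ and centered Gaussian sequences $(x_i(0),I_i(0),I_i(1),\dots)$, i.i.d.\ over $i$ and independent of $J$. We require that $\Var I_i(t)\to0$ and that $x_i(0)$ contain an independent, nondegenerate Gaussian summand. A \emph{trial} is a run with the same $J$ and a fresh draw of these sequences.

On any fixed time interval, the empirical distribution of the paths $x_i(\cdot)$ converges as $N\to\infty$ to the law of the Gaussian DMFT process
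\begin{equation}
X(t+1)=aX(t)+h[\chi_t\zeta(t)+I(t)],\qquad
\E\,\zeta(t)\zeta(s)=g^2\,\E\,\phi(X(t))\phi(X(s)),
\label{eq:dmft}
\end{equation}
where $\zeta$ is centered and independent of $X(0)$ and $I$. The convergence is in probability, in the quadratic Wasserstein distance $W_2$; we recall the reason below. A \emph{chaotic state} is a nonzero stationary solution $Y$ for $\chi=1$, $I=0$, $t\in\mathbb Z$, whose autocovariance $C^x(\tau)$ is nonnegative and decays exponentially. A start-up \emph{reaches} this state if $\E X(t)X(t+\tau)\to C^x(\tau)$ as $t\to\infty$, for each $\tau$.

\begin{proposition}\label{prop:state}
For every $g>1$ and $h\in(0,1]$ there is a chaotic state. Every chaotic state is reached by a start-up for which $1-\chi_t$ and $\Var I_i(t)$ decay exponentially.
\end{proposition}

The proof is in Appendix A. It is customary to assume that the plain start-up, $\chi\equiv1$ and $I\equiv0$, also reaches a chaotic state. For $h=1$ it does, because distinct times are uncorrelated and the variance converges monotonically. We do not need this assumption. From now on, we fix any start-up that reaches a chaotic state.

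Vectors are measured by $\|v\|^2=N^{-1}\sum_iv_i^2$, also when restricted to a subset of units. Let $\cN_T(\epsilon)$ be the least number of balls of radius $\epsilon$ that together contain $x(T)$ with probability at least $1/2$, given $J$. Define $\cN^{\rm path}_T(\epsilon)$ in the same way for the whole path, with the norm $\max_{t\le T}\|x(t)\|$.

Limits are iterated and taken in probability. Thus ``$Q\to q$ as $N\to\infty$, $T\to\infty$, $\epsilon\to0$'' means that for each $\eta>0$, each small $\epsilon$, and each $T$ that is large given $\epsilon$, we have $\Prob(|Q-q|>\eta)\to0$ as $N\to\infty$. Let $\vol_m$ denote the product of the $m$ largest singular values of a matrix.

\begin{theorem}\label{thm:dim}
For $0\le\theta<1$, as $N\to\infty$, $t\to\infty$, $k\to\infty$,
\begin{equation}
\frac1{kN}\log\vol_{\lfloor\theta N\rfloor}\frac{\partial x(t+k)}{\partial x(t)}\to L(\theta),
\label{eq:L}
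\end{equation}
where $L$ is concave and depends only on the chaotic state. There is $D\in(0,1)$ such that $L>0$ on $(0,D)$ and $L<0$ on $(D,1)$. As $N\to\infty$, $T\to\infty$, $\epsilon\to0$,
\begin{equation}
\frac{\log\cN_T(\epsilon)}{N\log(1/\epsilon)}\to D,
\qquad
\frac{\log\cN^{\rm path}_T(\epsilon)}{NT}\to\max_\theta L(\theta).
\label{eq:main}
\end{equation}
\end{theorem}

The slope $L'(\theta)$ is the Lyapunov exponent, per step, of rank $\theta N$. Hence $D$ is the Kaplan--Yorke dimension per unit, and $\max L$ is the sum of the positive exponents per unit.

\begin{theorem}\label{thm:rec}
Let $0<p<1$, and let $S$ be a set of $\lfloor pN\rfloor$ units, which may depend on $J$ in any way.

(a) Suppose that $p>D$ and $0<b<1-D/p$. For all small $\epsilon$, and all $T$ that are large given $\epsilon$, there is an estimator that takes $J$ and any vector within $\epsilon$ of $x_S(T)$ and returns $x(T)$ to within $\epsilon^b$, with probability tending to one as $N\to\infty$.

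(b) Suppose that $p<D$. There is $\rho>0$ such that, for all $T\ge1$, every estimator that takes $J$ and the exact $x_S(T)$ misses $x(T)$ by more than $\rho$, with probability tending to one as $N\to\infty$.
\end{theorem}

Below, $C$ and $c$ are positive constants that may change from line to line and do not depend on $N$, $T$, or $\epsilon$. The size $N$ is always large given the other parameters. We use three standard Gaussian facts \cite{vershynin}: Lipschitz functions concentrate; $\Prob(\|J\|_\op>(2+r)g)\le e^{-r^2N/2}$; and $\Prob(\|z_S-v\|\le\lambda)\le(C\lambda)^{|S|}$ for a standard Gaussian vector $z$ and $|S|\ge cN$.

\textit{Tangent operators.}---For a window $y=(y_1,\dots,y_k)$ of $k$ network states, put $G_s=\operatorname{diag}\phi'(y_s)$ and
\begin{equation}
M_{j,s}=(a+hJG_{s-1})\cdots(a+hJG_j),\qquad M_{s,s}=1,\qquad
A_\gamma=\sum_{1\le j\le s\le k}\gamma_{js}\,G_sM_{j,s}.
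\end{equation}
The operator $A_\gamma$ gives the response when one vector is injected at several times and the activations are read out at several times. We write $|\gamma|=\max|\gamma_{js}|$ and call $\gamma$ a \emph{product array} if $\gamma_{js}=\beta_jc_s$. Let $\cW_{k,\delta}$ be the set of windows whose empirical distribution in $\R^k$ is within $\delta$, in $W_2$, of the law of $(Y(1),\dots,Y(k))$.

\begin{lemma}\label{lem:spec}
To each polynomial $P$ in $J,G_1,\dots,G_k$ corresponds a compactly supported law $\nu_P$, whose quantile function varies continuously, in the uniform norm, with the coefficients of $P$. Given $K\ge3g$, $\eta>0$, and a family of polynomials with bounded degrees and coefficients, there is $\delta>0$ such that the following holds with probability at least $1-e^{-cN^2}$. If $\|J\|_\op\le K$, then for all $P$ in the family and all $y\in\cW_{k,\delta}$, the singular-value distribution of $P$ is within $\eta$ of $\nu_P$ in $W_2$.
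\end{lemma}

The proof is in Appendix B. Because the statement covers all windows at once, it applies to windows that depend on $J$. Let $s_P$ be the decreasing quantile function of $\nu_P$, and put $\ell_P(\theta)=\int_0^\theta\log s_P(u)\,du$. Write $\ell_k$ for $\ell_P$ when $P=M_{1,k+1}$, and $\nu_\gamma,\ell_\gamma$ when $P=A_\gamma$. The next lemma says that the shorter terms of $A_\gamma$ cannot cancel the longest one (Appendix C).

\begin{lemma}\label{lem:cancel}
With $C$ independent of $k$, $\gamma$, and $\theta\in[0,1]$:

(i) $|\ell_k(\theta)|\le Ck$, and $\ell_\gamma(1)>-\infty$ whenever $\gamma\ne0$.

(ii) $\ell_\gamma(\theta)\ge\theta\log|\gamma_{1k}|+\ell_{k-2}(\theta)-C$ for $k\ge3$.

(iii) For every $B$ there is $k$ such that $\int s^2\,d\nu_\gamma\ge B\gamma_{1k}^2$ for all product arrays.
\end{lemma}

By (i), these laws have no atom at zero. Lemma~\ref{lem:spec} and the DMFT limit then show that the left side of Eq.~\eqref{eq:L} tends to $\ell_k(\theta)/k$ as $N\to\infty$, $t\to\infty$. Since $\vol_m$ is submultiplicative, $\ell_k$ is subadditive in $k$. Thus $L=\lim_k\ell_k/k=\inf_k\ell_k/k$ exists on $[0,1]$. It is bounded, concave, and upper semicontinuous, with $L(0)=0$.

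We also have $L(1)<0$. The singular values of $JG_1$ sum to at most the sum of its column lengths, so the limiting mean singular value of $a+hJG_1$ is at most $a+hg\,\E\phi'(Y)$. Appendix A shows that $g\,\E\phi'(Y)<1$. Jensen's inequality therefore gives $L(1)\le\ell_1(1)<0$.

We will use Lemma~\ref{lem:cancel} through small-ball probabilities. If a fixed matrix $A$ has singular-value distribution $\nu$, then Chernoff's bound gives, for standard Gaussian $z$ and any $v$,
\begin{equation}
\Prob(\|Az-v\|\le\lambda)\le e^{-N\Psi_\nu(\lambda)},\qquad
\Psi_\nu(\lambda)=\frac12\sup_{u\ge0}\Big[\int\log(1+us^2)\,d\nu(s)-u\lambda^2\Big].
\label{eq:chernoff}
\end{equation}
Write $\Psi_\gamma$ for $\Psi_{\nu_\gamma}$. The choice $u=\lambda^{-2}$ gives $\Psi_\gamma(\lambda)\ge\ell_\gamma(\theta)+\theta\log(1/\lambda)-1/2$. For $\theta<1$, the function $\ell_\gamma(\theta)$ is finite and continuous on $\{|\gamma|=1\}$, so
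\begin{equation}
\Psi_\gamma(\lambda)\ge\theta\log(|\gamma|/\lambda)-C_{k,\theta}\qquad\text{for all }\gamma\ne0.
\label{eq:rough}
\end{equation}
Call a triple $(\theta,k,W)$, with $0<\theta<1$ and $W>0$, \emph{expanding} if
\begin{equation}
\Psi_\gamma(\lambda)\ge\theta\log(1/\lambda)+W
\label{eq:expanding}
\end{equation}
for all $\lambda>0$ and all product arrays with $|\gamma_{1k}|\ge gh/2$. By (ii), \emph{if $L(\theta)>0$, then $(\theta,k,kL(\theta)-C)$ is expanding for all large $k$}, with $C$ independent of $k$.

We do not yet know that $L$ takes a positive value, but \emph{some triple is always expanding}. To see this, use (iii) to choose $k$ such that $\sigma=(\int s^2d\nu_\gamma)^{1/2}\ge2e$ for all the arrays concerned. By compactness, $\sigma$ is comparable to $|\gamma|$, and $\nu_\gamma$ is supported in $[0,C\sigma]$. Let $\lambda\le\sigma/2$. Taking $u\sigma^2$ small gives $\Psi_\gamma(\lambda)\ge c$, while Eq.~\eqref{eq:rough} gives $\Psi_\gamma(\lambda)\ge\frac12\log(\sigma/2\lambda)-C$. A weighted average yields $\Psi_\gamma(\lambda)\ge\theta_0\log(\sigma/2\lambda)$ for some $\theta_0>0$. This also holds for $\lambda>\sigma/2$, since $\Psi\ge0$. Hence $(\theta_0,k,\theta_0)$ is expanding.

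\textit{Two-trial construction.}---We use Gaussian conditioning \cite{bolthausen,bayati}. Run a trial $x$ and then a trial $x'$, revealing $J$ only on the vectors
\[
\phi(x(0)),\dots,\phi(x(T)),\ \phi(x'(0)),\dots,\phi(x'(T)),
\]
in this order. Gram--Schmidt turns these into Euclidean unit directions. If a vector lies in the span of the earlier directions, we pick any new one. Let $o_t$ be the direction produced by $\phi(x'(t))$, and let $V_t$ be the span of all directions up to $o_t$, with $V_{-1}$ spanned by those of the first trial. Define
\begin{equation}
\kappa_t=g\min_{v\in V_{t-1}}\|\phi(x'(t))-v\|,\qquad z_t=\sqrt N\,Jo_t/g .
\end{equation}
We call $\kappa_t\le g$ the \emph{innovation}.

Let $\cF_t$ contain both initial conditions, both inputs, and everything revealed before $z_t$. Each direction is determined before $J$ is applied to it. By rotation invariance and induction, $J$ restricted to $V_{t-1}^\perp$ is still i.i.d.\ Gaussian given $\cF_t$. In particular,
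\begin{equation}
x'(t+1)=m_t+h\chi_t\kappa_tz_t,
\label{eq:fresh}
\end{equation}
where $m_t$ is determined by $\cF_t$ and $z_t$ is standard Gaussian and independent of $\cF_t$.

The vectors $\sqrt NJo/g$ of both trials form an $N\times(2T+2)$ standard Gaussian matrix $Z$, independent of the initial conditions and inputs. The fields $J\phi(x(t))$ are combinations of its columns, and their coefficient vectors have inner products $g^2N^{-1}\phi(x(t))\cdot\phi(x(s))$. The law of large numbers and induction on $t$ now give the DMFT limit, Eq.~\eqref{eq:dmft}.

Fix $R$ with $R^2>\sup_t\Var X(t)$. Given $k,\delta,t_1$, call a trial \emph{good} if $\|x(t)\|\le R$ and $\|I(t)\|^2\le2\Var I_i(t)$ for all $t\le T$, and every $k$ consecutive states in $[t_1,T]$ form a window in $\cW_{k,\delta}$. We always take $t_1$ so large, independently of $T$, that a trial is good with probability tending to one. Let $\cA_t\in\cF_t$ be the event that $x'$ meets these conditions up to time $t$ and that $J$ has norm at most $3g$ on $V_{t-1}$.

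\begin{lemma}\label{lem:crude}
For each $\theta'<1$ there is $C$ such that, for $0\le n\le\theta'N$,
\[
\E\big[\kappa_{t+1}^{-n};\,\|x'(t+1)\|\le R\,\big|\,\cF_t\big]\le(C/\kappa_t)^n,
\qquad
\E\big[\kappa_0^{-n};\,\|x'(0)\|\le R\big]\le C^n .
\]
\end{lemma}

To prove this, let $y=m+\sigma z$ and choose $\theta''\in(\theta',1)$. If $\|y\|\le R$, there is a set $U$ of at least $\theta''N$ units on which $|y_i|\le C$. There are at most $2^N$ such sets. On $U$ we have $\phi'(y_i)\ge c$ and $|\phi(y_i)-\phi(m_i)|\le|y_i-m_i|$. So, on this event, the density of $\phi(y)_U$ is at most $C^N$ times that of $\phi(m)_U+\sigma z_U$. The distance of the latter from a subspace of dimension at most $2T+2$ stochastically dominates $\sigma/\sqrt N$ times a chi variable with at least $\theta''N-2T-2$ degrees of freedom. Its moment of order $-\theta'N$ is at most $(C/\sigma)^{\theta'N}$. Apply this to Eq.~\eqref{eq:fresh} and to the independent summand of $x'(0)$. Smaller $n$ follow from Jensen's inequality.

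Call a sequence of events or numbers \emph{negligible} if its probability or size decays faster than every exponential in $N$. By Lemma~\ref{lem:crude}, the event $\cA_t\cap\{\kappa_t<1/N\}$ is negligible. By the same lemma and H\"older's inequality, a negligible event contributes negligibly to $\E[\kappa_t^{-\theta N};\cA_t]$ when $\theta<1$.

Lemma~\ref{lem:crude} loses a constant factor at each step. Our central estimate, proved in Appendix D, replaces this loss by a gain over $k$ steps.

\begin{proposition}\label{prop:block}
Let $(\theta,k,W)$ be expanding, let $n=\theta N$, and let $\eta>0$. There are $\kappa_*,\delta>0$ and $t_1$, independent of $T$, such that for $t_1\le t\le T-k$,
\begin{equation}
\E\big[\kappa_{t+k}^{-n};\,\cA_{t+k}\,\big|\,\cF_t\big]\le e^{-(W-\eta)N}\kappa_t^{-n}
\end{equation}
on $\cA_t\cap\{\kappa_t\le\kappa_*\}$, outside a negligible event.
\end{proposition}

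Negative moments of the distance between two trajectories play a similar role in stochastic flows \cite{baxendale}. With frozen couplings, it is the innovation that measures the remaining randomness.

Take $\eta<W$ and put $u_t=\E[\kappa_t^{-n};\cA_t]$. Using Lemma~\ref{lem:crude} when $\kappa_t>\kappa_*$, we obtain $u_{t+k}\le u_t/2+C^N$ for $t\ge t_1$. That lemma also bounds $u_t$ for $t<t_1+k$. Therefore, whenever $L(\theta)>0$,
\begin{equation}
\E\big[\kappa_t^{-\theta N};\,\cA_t\big]\le C^N\qquad\text{for all }t\le T,
\label{eq:moment}
\end{equation}
with $C$ independent of time.

\textit{Dimension and entropy.}---We first prove a covering estimate, following the ellipsoid method of Ref.~\cite{douady}. The map $\phi$ is not uniformly differentiable in the norm $\|\cdot\|$, since a small vector can have a few large entries. Its Taylor remainders, however, are easy to cover.

\begin{lemma}\label{lem:rem}
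Given $B,\alpha>0$, there are $\rho_0>0$ and $e^{\alpha N}$ balls of radius $\alpha$ that cover all vectors
\[
e=\rho^{-1}\big[\phi(y)-\phi(y^*)-\operatorname{diag}\phi'(y^*)\,(y-y^*)\big]
\quad\text{with }\rho\le\rho_0,\ \|y-y^*\|\le B\rho .
\]
\end{lemma}

Indeed, $\|e\|\le B$ and $N^{-1}\sum_i|e_i|\le B^2\rho_0$. Entries of size at most $\alpha/2$ contribute at most $\alpha/2$ to the norm. There are at most $fN$ others, where $f=2B^2\rho_0/\alpha$. Their positions and values can be specified to accuracy $\alpha/2$ in $\binom N{\lfloor fN\rfloor}(1+4B/\alpha)^{fN}$ ways, which is at most $e^{\alpha N}$ for small $\rho_0$.

Now fix $k$ and $\beta\in(0,1]$. Take $\delta$ and $\rho_0$ small, let $\rho\le\rho_0$, and let $t$ be large given $\rho$. With probability tending to one, $J$ has the following property. \emph{The good trials that lie in any one ball of radius $\rho$ at time $t$ lie, at time $t+k$, in at most}
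\begin{equation}
\exp\Big(N\Big[\max_{0\le\theta\le1}\big\{\ell_k(\theta)+\theta\log(1/\beta)\big\}+5\Big]\Big)
\label{eq:cover}
\end{equation}
\emph{balls of radius $\beta\rho$.}

To see this, assume $\|J\|_\op\le3g$ and linearize about one such trial, with $k$-step Jacobian $M$. The Taylor remainders contribute a vector in one of $e^N$ balls of radius $\beta\rho/4$, by Lemma~\ref{lem:rem}. The inputs contribute at most $\beta\rho/4$, because $t$ is large. The linear term lies in the image under $M$ of the ball of radius $2\rho$. The $\beta\rho/4$-neighborhood of this ellipsoid is contained in the image of the ball of radius $3\rho$ under $(MM^\top+\beta^2)^{1/2}$. Comparing volumes, the ellipsoid is covered by $12^N\det(1+MM^\top/\beta^2)^{1/2}$ balls of radius $\beta\rho/2$. Lemma~\ref{lem:spec} and $\chi_t\to1$ then give Eq.~\eqref{eq:cover}.

Along $k=2^j$, the continuous functions $\ell_k/k$ decrease to $L$ on the compact interval $[0,1]$. So, for fixed $r\ge0$ and $\eta>0$, with $\beta=e^{-kr}$ and $k=2^j$ large, the count in Eq.~\eqref{eq:cover} is at most
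\begin{equation}
\exp\big(Nk\big[\max_\theta\{L(\theta)+r\theta\}+\eta\big]\big).
\label{eq:cover2}
\end{equation}

Lower bounds come from collisions. Suppose that, given $J$, $\cN$ balls hold half of the trials and at least three quarters of the trials are good. By Cauchy--Schwarz, two trials are then good and share a ball with probability at least $1/(16\cN)$. Let $\pi$ be the overall probability that $\|J\|_\op\le3g$ and that two trials are good and within $2\epsilon$ of each other. Markov's inequality gives
\begin{equation}
\cN\ge1/(16N\pi)\quad\text{with probability tending to one}.
\label{eq:collision}
\end{equation}
This applies both to endpoints and to paths.

We can now prove the entropy formula. Apply Eq.~\eqref{eq:cover2} with $r=0$ to successive blocks of $k$ steps. Take $\rho$ so small that trials sharing a ball at the start of a late block remain within $\epsilon$ throughout it. The initial segment costs a factor $e^{O(N)}$ that does not depend on $T$. The growth rate of $\cN_T^{\rm path}$ is therefore at most $\max L$.

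Conversely, let $(\theta,k,W)$ be expanding and let $2g\epsilon\le\kappa_*$. While two trials stay within $2\epsilon$, we have $\kappa_t\le2g\epsilon$, because $\phi(x(t))\in V_{t-1}$. Proposition~\ref{prop:block} then applies to every block after $t_1$. Since $\kappa_t\le g$, it follows that $\pi\le C^Ne^{-(W-\eta)NT/k}$. By Eq.~\eqref{eq:collision}, the rate is at least $(W-\eta)/k$.

An expanding triple exists, so comparing the two bounds shows that $\max L>0$. Together with concavity, $L(0)=0$, and $L<0$ near $1$, this gives the number $D\in(0,1)$. Taking $\theta$ to maximize $L$, with $W=kL(\theta)-C$ and $k$ large, proves the second limit in Eq.~\eqref{eq:main}.

For the dimension, let $\theta<D$. Equations~\eqref{eq:fresh} and \eqref{eq:moment} bound the probability of an endpoint collision:
\begin{equation}
\pi\le\E\big[\min\{1,(C\epsilon/\kappa_{T-1})^N\};\,\cA_{T-1}\big]\le(C\epsilon)^{\theta N}.
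\end{equation}
By Eq.~\eqref{eq:collision}, the dimension is at least $\theta$.

For the matching upper bound, let $-r<0$ be the slope of a supporting line of $L$ at $D$. Then $\max_\theta\{L(\theta)+r\theta\}=rD$. By Eq.~\eqref{eq:cover2}, each block shrinks the radius by $\beta=e^{-kr}$ and multiplies the number of balls by at most $\beta^{-(D+\eta/r)N}$. Let $j$ be the least integer with $\rho_0\beta^j\le\epsilon$. At time $T-jk$, cover the ball of radius $R$ by $C^N$ balls of radius $\rho_0$, and apply $j$ blocks. All good trials then end in $C^N\epsilon^{-(D+\eta/r)N}$ balls of radius $\epsilon$. This completes the proof of Theorem~\ref{thm:dim}.

\textit{Recording threshold.}---Part (a) of Theorem~\ref{thm:rec} parallels results on generic projections of fractal sets \cite{hunt} and on analog compression \cite{wu}. Here the measurements are individual units, and their randomness must come from the same $J$ that creates the set.

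Choose $\theta$ with $D<\theta<(1-b)p$. The preceding bound partitions the endpoints of good trials into at most $\epsilon^{-\theta N}$ cells of diameter at most $2\epsilon$. Call a cell \emph{heavy} if, given $J$, a trial is good and ends there with probability at least $\epsilon^{\theta N}/N$. With probability tending to one, the observed trial is good and ends in a heavy cell. Fix a representative of each heavy cell. The estimator returns a representative whose restriction to $S$ is within $3\epsilon$ of the measurement.

If this estimator can err by more than $\epsilon^b$, then with conditional probability at least $\epsilon^{\theta N}/N$ a second trial is good and satisfies
\begin{equation}
\|x_S(T)-x'_S(T)\|\le6\epsilon,\qquad\|x(T)-x'(T)\|\ge\epsilon^b-2\epsilon .
\label{eq:confuse}
\end{equation}
For good trials and large $T$, the direct contributions of the initial conditions and inputs to $x(T)-x'(T)$ total at most $\epsilon$. The rest has the form $Zv$. If $\|J\|_\op\le3g$, then $\|Zv\|\le3$ for Euclidean unit vectors $v$. Equation~\eqref{eq:confuse} thus forces $\|(Zv)_S\|\le C\epsilon^{1-b}$ for some $v$ in an $\epsilon$-net of the unit sphere of $\R^{2T+2}$. Summing over this net and over all sets $S$, the probability is at most $C^N\epsilon^{(1-b)|S|}$. The error probability is therefore at most $NC^N\epsilon^{(1-b)|S|-\theta N}+o(1)$, which tends to zero for small $\epsilon$.

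For part (b), choose $\theta\in(p,D)$ and put $n=\theta N$. Let $q_J$ be the probability, given $J$, that a trial is good and the estimator succeeds to within $\rho$. By Lusin's theorem, at least half of this probability is carried by a compact set of values of $x_S(T)$ on which the estimator is uniformly continuous. Cover that set by $C^N\xi^{-|S|}$ cubes of side $\xi$. For small $\xi$, two such successful trials in the same cube satisfy
\begin{equation}
|x_i(T)-x_i'(T)|\le\xi\ \ \text{for }i\in S,\qquad\|x(T)-x'(T)\|\le3\rho .
\label{eq:same}
\end{equation}
By Cauchy--Schwarz, they occur with conditional probability at least $q_J^2\,\xi^{|S|}/(4C^N)$.

On the other hand, fix $S$ and apply Eq.~\eqref{eq:fresh} separately on $S$ and on its complement. Given $\cF_{T-1}$, Eq.~\eqref{eq:same} has probability at most
\[
(C\xi/\kappa_{T-1})^{|S|}\min\{1,(C\rho/\kappa_{T-1})^{N-|S|}\}
\le C^N\xi^{|S|}\rho^{\,n-|S|}\kappa_{T-1}^{-n}.
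\]
Sum over $S$, use Eq.~\eqref{eq:moment}, and let $\xi\to0$ by Fatou's lemma. The result is
\[
\E[q_J^2;\,\|J\|_\op\le3g]\le C^N\rho^{(\theta-p)N}.
\]
This tends to zero for a small $\rho$ independent of $T$, which proves Theorem~\ref{thm:rec}.

\textit{Comparison with the participation ratio.}---At fixed $h$, we have $D\to0$ as $g\to\infty$. Indeed, $g\,\E\phi'(Y)<1$ implies that $\Prob(|Y|\le\sqrt g)=O(g^{-1/2})$, and the remaining units have gain at most $4e^{-2\sqrt g}$. All but a fraction $O(g^{-1/2})$ of the singular values of $a+hJG_1$ are then at most $a+o(1)$, and none exceeds $1+3g$. Hence $L(\theta)\le\ell_1(\theta)<0$ for each fixed $\theta>0$ and large $g$.

In contrast, for $h=1$ the cavity formula of Ref.~\cite{cal} gives the activations a participation ratio of $1-(g\,\E\phi'(Y))^4$, which tends to $1-4/\pi^2$. A vanishing fraction of the units can thus determine a state whose variance is spread over a large fraction of the principal components.

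\textit{Discussion.}---We have shown that the Lyapunov spectrum of a random recurrent network determines how many states it visits, how many trajectories it produces, and how many units reveal its state. This gives a geometric and an operational meaning to the quantities studied in Refs.~\cite{engelken,clarklyap,wang}. The recording threshold is the same for the best and the worst choice of units. It concerns information, and our estimator is not computationally efficient.

Three questions remain open. First, we take $N\to\infty$ before the long-time limit, as in DMFT, and do not prove that these limits commute. Second, for $h<1$ we reach the chaotic state by the vanishing start-up of Proposition~\ref{prop:state}. Our theorems cover the plain start-up whenever the recursion in Eq.~\eqref{eq:dmft} converges to a chaotic state, which we have not proved. Third, the step $h$ may be arbitrarily small but must be positive. Lemma~\ref{lem:cancel} relies on the gain of a unit at one time being unpredictable from its other values, and in continuous time the mean-field process can be perfectly predictable \cite{yadav}.

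\textit{Appendix A: The chaotic state.}---Let $F(c)=\E\,\phi(U)\phi(U')$ for centered, jointly Gaussian $U,U'$ with variance $q>0$ and covariance $c$. The Hermite expansion gives $F(c)=\sum_{m\text{ odd}}f_m(c/q)^m$, where $f_m\ge0$ and some $f_m$ with $m\ge3$ is positive. Thus $F$ is increasing and strictly convex on $[0,q]$. Also, $F'(c)=\E\,\phi'(U)\phi'(U')$. With $q=C^x(0)$, the stationary DMFT equation is
\begin{equation}
C^x=g^2\,w*C^\phi,\qquad C^\phi=F(C^x),\qquad w(\tau)=\frac{h^2a^{|\tau|}}{1-a^2},
\label{eq:stat}
\end{equation}
where $w$ is a probability distribution on $\mathbb Z$.

We record two facts about any chaotic state. First, summing Eq.~\eqref{eq:stat} over $\tau$ and using strict convexity gives $g^2F'(0)<1$, that is, $g\,\E\phi'(Y)<1$. Second, let $\Gamma(\tau)=\E\,\phi'(Y(0))\phi'(Y(\tau))=F'(C^x(\tau))$. Then, as Toeplitz matrices,
\begin{equation}
C^x,\ C^\phi,\ \Gamma\ \succeq\ c\cdot\mathrm{Id}.
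\label{eq:floor}
\end{equation}
Indeed, the spectral density of $C^x$ is analytic and nonzero, hence positive almost everywhere. Its convolution powers of order at least two are continuous and positive everywhere. This proves the claim for $C^\phi$ and $\Gamma$, and Eq.~\eqref{eq:stat} then proves it for $C^x$.

To construct a chaotic state, add $\sigma^2w$ to the right side of the first equation in Eq.~\eqref{eq:stat}, with $0<\sigma\le1$. Consider the even, positive semidefinite sequences with values in $[0,g^2+1]$ that are nonincreasing in $|\tau|$. They form a convex set that is compact under pointwise convergence. The right side maps this set continuously into itself, because convolution preserves symmetric unimodality and products preserve positive semidefiniteness. Schauder's theorem gives a solution.

Now take any solution in this set for which either $\sigma>0$ or $C^x$ is nonconstant. Its limit $c_\infty$ at large lag satisfies $c_\infty=g^2F(c_\infty)$. Put $u=C^x-c_\infty$ and $\lambda=g^2F'(c_\infty)$. By strict convexity, $u=w*(\lambda u+r)$ with $r\ge0$ and $r\ne0$. Hence $u\ge\sum_{j\ge1}\lambda^{j-1}w^{*j}*r$. The random walk with step $w$ is recurrent, so $\lambda<1$. If $c_\infty$ were positive, convexity would give $\lambda\ge1$. Thus $c_\infty=0$ and $g^2F'(0)<1$. Since $g>1$, this keeps $q$ bounded away from zero.

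Take a pointwise subsequential limit as $\sigma\to0$, and suppose that it is the constant $q$. Then $q=g^2F(q)$. Positive semidefiniteness bounds every squared increment of $C^x$ by $2C^x(0)[C^x(0)-C^x(1)]$, so the increments of the approximating solutions tend to zero uniformly. Evaluating their equation where they cross $q/2$ gives $q/2=g^2F(q/2)$, contradicting strict convexity. The limit is therefore nonconstant, and it tends to zero by the previous paragraph. For large $\tau$, Eq.~\eqref{eq:stat} gives
\[
a\big[C^x(\tau+1)-2C^x(\tau)+C^x(\tau-1)\big]=h^2\big[C^x(\tau)-g^2F(C^x(\tau))\big]\ge c\,C^x(\tau).
\]
By monotonicity, $(a+c)C^x(\tau)\le aC^x(\tau-1)$, so the decay is exponential.

To reach a given chaotic state, set $r_t=r\max(t+1,0)$ and $\chi_t=\tanh r_t$ for $t\in\mathbb Z$. Let $I$ have covariance
\[
g^2(1-\chi_t\chi_s)\,C^\phi(t-s)=\frac{g^2\cosh(r_t-r_s)\,C^\phi(t-s)}{\cosh r_t\,\cosh r_s}.
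\]
The numerator differs from the matrix $g^2C^\phi(t-s)$ by at most $g^2\sum_\tau(\cosh r\tau-1)C^\phi(\tau)$ in operator norm. By Eq.~\eqref{eq:floor}, it is uniformly positive definite for small $r>0$. So $I$ exists, and $I(-1)$ contains an independent Gaussian summand.

Put $X(0)=h\sum_{s<0}a^{-1-s}I(s)$. By induction on time, the total input $\chi_t\zeta(t)+I(t)$ has covariance exactly $g^2C^\phi(t-s)$. Hence $X$ has covariance $C^x$ at all times. This proves Proposition~\ref{prop:state}.

\textit{Appendix B: Proof of Lemma~\ref{lem:spec}.}---For a deterministic window, Wick's formula expresses $\E N^{-1}\operatorname{tr}(P^\top P)^m$ as a sum over noncrossing pairings of $J$ with $J^\top$, up to an error $O(1/N)$ that is uniform in the window \cite{mingo}. Each term is a product of empirical mixed moments of the gains $\phi'(y_{s,i})\in[0,1]$. The sum is therefore a continuous function of the empirical distribution of the window.

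On the convex set $\{\|J\|_\op\le K\}$, the normalized trace is $C/\sqrt N$-Lipschitz in the Frobenius norm of $J$. Extend it to all $J$ with the same constant, which changes its mean by $o(1)$. By Gaussian concentration, a fixed deviation has probability at most $e^{-cN^2}$. This bound survives a union over a fine uniform-norm net of all gain matrices, which has $e^{O(N)}$ elements, and over a finite net of coefficients.

Any finite set of moments is thus controlled for all windows at once. Since the singular values are bounded, moments control their distribution. Define $\nu_P$ as the limit along windows whose empirical law tends to that of $Y$. The continuity of its quantile function follows from Weyl's inequality.

\textit{Appendix C: Proof of Lemma~\ref{lem:cancel}.}---By Lemma~\ref{lem:spec}, we may compute the limiting laws with a window whose $N$ rows are independent copies of $Y$, independent of $J$. Given everything else, the entries of $y_s$ are then independent Gaussians. Their variances are bounded below, by Eq.~\eqref{eq:floor}.

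For $u\in\R$, factor $\phi'(y)-u$ as a quadratic in $\tanh y$. This gives
\[
|\phi'(y)-u|\ge c\,e^{-4|y|}\min(1,|y-y_+|)\min(1,|y-y_-|)
\]
for some $y_\pm\in[-\infty,\infty]$ depending on $u$. Hence the conditional mean of $\log|\phi'(y_{s,i})-u|$ is at least $-C$ times the conditional mean of $1+|y_{s,i}|$, uniformly in $u$.

Let $B$ and $B'$ be matrices that do not involve $G_s$. For any matrix, $\vol_m$ lies between its largest $m\times m$ minor, in absolute value, and $2^N$ times that minor. Choose the largest minor of $B$. The corresponding minor of $G_sB+B'$ is affine in each of $m$ gains, and the coefficient of their product is the chosen minor of $B$. Integrating these gains one at a time yields
\begin{equation}
\E\log\vol_m(G_sB+B')\ge\E\log\vol_m(B)-CN.
\label{eq:minor}
\end{equation}
The same holds for $BG_s+B'$. Both expectations may be restricted to any event that does not involve $y_s$. We restrict throughout to $\|J\|_\op\le3g$ and $|\det J|\ge e^{-CN}$. This event has probability tending to one, since $|\det J|$ is a product of scaled chi variables.

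Write $A_\gamma=G_kB+B'$ with $B=\sum_j\gamma_{jk}M_{j,k}$. In turn, $B=\gamma_{1k}M_{2,k}\,hJG_1+B''$, where $B''$ does not involve $G_1$. Apply Eq.~\eqref{eq:minor} twice. Our restrictions on $J$ imply that $\vol_m(M_{2,k}hJ)\ge e^{-CN}\vol_m(M_{2,k})$, so
\begin{equation}
\E\log\vol_m(A_\gamma)\ge m\log|\gamma_{1k}|+\E\log\vol_m(M_{2,k})-CN.
\label{eq:twice}
\end{equation}

For (i), take $m=N$. Equation~\eqref{eq:minor} gives $\E\log|\det(a+hJG_s)|\ge-CN$. The functional $\int\log s\,d\nu$ is upper semicontinuous on laws with a common bounded support, so $\ell_k(1)\ge-Ck$. Concavity and the norm bound then give $|\ell_k|\le Ck$. For $\gamma\ne0$, take the largest $s$ with a nonzero entry and then the smallest $j$ with $\gamma_{js}\ne0$. The argument for Eq.~\eqref{eq:twice}, with $(j,s)$ in place of $(1,k)$, gives $\ell_\gamma(1)>-\infty$. If $j=s$, one application of Eq.~\eqref{eq:minor} suffices.

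For (ii), let $m=\lfloor\theta N\rfloor$ with $\theta<1$. By (i), both normalized log-volumes in Eq.~\eqref{eq:twice} converge in probability. Restrict further to the event $N^{-1}\log\vol_m(M_{2,k})\ge\ell_{k-2}(\theta)-1$, which involves neither $y_1$ nor $y_k$. The normalized integrand on the left is bounded above, so (ii) follows on passing to the limit. The case $\theta=1$ follows by continuity.

For (iii), let $\gamma_{js}=\beta_jc_s$. Put $u_s=\sum_{j\le s}a^{s-j}\beta_j$ and $H_{st}=a^{s-1-t}\mathbf 1_{t<s}$. Define $\cT Q=h^2g^2H(\Gamma\circ Q)H^\top$, where $\circ$ is the entrywise product. Expand $A_\gamma$ in powers of $J$. Only the nested Wick pairings survive in $N^{-1}\operatorname{tr}A_\gamma A_\gamma^\top$, and they give
\[
\int s^2d\nu_\gamma=\sum_{s,s'}c_sc_{s'}\,\Gamma(s-s')\,Q_{ss'},\qquad Q=\sum_{m\ge0}\cT^m(uu^\top).
\]
By Eq.~\eqref{eq:floor} and the Schur product theorem, $\Gamma\circ Q\succeq c\operatorname{diag}Q$ for every $Q\succeq0$. The map $\cT$ preserves the semidefinite order. Use the inequality once for $Q$ and once for $uu^\top$. Writing $E$ for the matrix whose only nonzero entry is $E_{11}=1$, we obtain
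\[
\int s^2d\nu_\gamma\ge c\,\gamma_{1k}^2\,(\cT^mE)_{kk}\qquad\text{for every }m\ge1 .
\]

It remains to show that $(\cT^mE)_{kk}$ is unbounded in $(m,k)$. By Eq.~\eqref{eq:stat}, the numbers
\[
h^2g^2H_{tt'}H_{ss'}\,C^\phi(t'-s')/C^x(t-s)
\]
are the transition probabilities of a Markov chain $(t,s)\to(t',s')$ on pairs of integers whose lag $t-s$ lies in the support of $C^x$. The lag is itself an irreducible, aperiodic chain. It is reversible with respect to the exponentially decaying weights $C^xC^\phi$. Given the lags, $\min(t-t',s-s')$ is geometric, so the steps have finite stationary mean.

Start the chain at $(k,k)$. Then $(\cT^mE)_{kk}$ is at least the expectation, on the event that it reaches $(1,1)$ at step $m$, of the product of the factors $\Gamma C^x/C^\phi$ at the lags visited in steps $1,\dots,m$. By strict convexity of $F$, these factors are at least one, and the factor at lag zero exceeds one. By the convergence and ergodic theorems for Markov chains, the following has probability bounded below for large $m$: the chain is at lag zero after $m$ steps, has been there at least $cm$ times, and has moved back by less than $Cm$. Hence $\sum_{k\le Cm}(\cT^mE)_{kk}\ge c\,e^{cm}$, which proves (iii).

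\textit{Appendix D: Proof of Proposition~\ref{prop:block}.}---All probabilities are conditional on $\cF_t$. Write $\kappa=\kappa_t$, $o=o_t$, $z=z_t$, and $y_s=x'(t+s)$. After discarding a negligible event, we may assume that $\kappa\ge1/N$.

\emph{Step 1: Reduction to a tail bound.} Choose $\theta'\in(\theta,1)$ and consider $\E[(\kappa/\kappa_{t+k})^n;\cA_{t+k}]$. By Lemma~\ref{lem:crude}, the range $\kappa_{t+k}\le\lambda_0\kappa$ contributes at most $\lambda_0^{(\theta'-\theta)N}C^{kN}$. This is below $e^{-WN}$ for a small fixed $\lambda_0$. The range $\kappa_{t+k}\ge e^{W/\theta}\kappa$ also contributes at most $e^{-WN}$. Divide $[\lambda_0,e^{W/\theta}]$ by a fine, finite geometric grid. It suffices to prove, for each grid point $\lambda$, that
\begin{equation}
\Prob(\kappa_{t+k}\le\lambda\kappa,\ \cA_{t+k})\le\lambda^{\theta N}e^{-(W-\eta/2)N}.
\label{eq:tail}
\end{equation}

Put $W_0=W+\theta\log(1/\lambda_0)$. We may ignore polynomially many events of probability at most $e^{-W_0N}$. The revealed part of $J$ has norm at most $3g$, so $\{\|J\|_\op>K\}$ is such an event for a large constant $K$. So is the event that a given standard Gaussian vector has norm above $K$. By Lemma~\ref{lem:crude}, we may also ignore the event that $\kappa_{t+s}<N^{-2}$ for some $s\le k$. Finally, Markov's inequality shows that, outside a negligible event in $\cF_t$, we may ignore the failure of Lemma~\ref{lem:spec} for the family $\{A_\gamma:|\gamma|=1\}$.

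\emph{Step 2: Freezing the scalar coefficients.} The matrix $J_0=J(1-oo^\top)$ is independent of $z$. For $1\le s\le k$,
\begin{equation}
y_s=ay_{s-1}+h\chi_{t+s-1}J_0\phi(y_{s-1})+hI'(t+s-1)+b_sz,
\qquad b_s=\frac{gh\chi_{t+s-1}}{\sqrt N}\,o\cdot\phi(y_{s-1}),
\label{eq:block}
\end{equation}
where $I'$ is the input of the second trial. Here $b_1=h\chi_t\kappa$ and $|b_s|\le g$. If $\kappa_{t+k}\le\lambda\kappa$, there are $v\in V_t$ and scalars $c_s$, with $c_k=g$, such that
\begin{equation}
\Big\|\sum_{s=1}^kc_s\phi(y_s)-v\Big\|\le\lambda\kappa .
\label{eq:relation}
\end{equation}
They come from orthogonal projection onto $V_{t+k-1}$ and solve a triangular system whose diagonal consists of innovations. Thus the $c_s$ and $\|v\|$ are bounded by a power of $N$.

The triple $(b,c,v)$ lies in a space of dimension independent of $N$. Divide its range into polynomially many cells, each of diameter at most a sufficiently high power of $1/N$. It is enough to treat one cell. Replacing $(b,c,v)$ by a fixed value attained in that cell causes errors of order $o(\kappa)$, even after multiplication by the $c_s$. We omit these errors below.

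\emph{Step 3: Linearization.} Let $\rho_0$ be a small constant, chosen in Step 4, and put
\[
\sigma=\min\{1,\rho_0/\max_s|b_s|\},\qquad\beta_s=\sigma b_s,\qquad\gamma_{js}=\beta_jc_s/\kappa .
\]
Split $z=z^0+\sigma z^1$, where $z^1$ is standard Gaussian and $z^0$ is an independent Gaussian vector with entries of variance $1-\sigma^2$. Condition on $J_0$ and $z^0$. We must bound the Gaussian measure of the set of $z^1$, with $\|z^1\|\le K$, for which all the retained events occur.

If this set is nonempty, fix a point $z^*$ in it. Let $y^*\in\cW_{k,\delta}$ be its window and $J^*$ its coupling matrix. For any other point of the set, Eq.~\eqref{eq:block} gives
\[
\|y_s-y_s^*\|\le C\bar\beta_s,\qquad\bar\beta_s=\max_{j\le s}|\beta_j|\le\rho_0,
\]
where $C$ depends on $k$ and $K$. Write the Taylor remainder of $\phi(y_s)$ about $y_s^*$ as $\bar\beta_se_s$, so that $e_s$ is a vector of the kind covered in Lemma~\ref{lem:rem}. Solving the linearized recursion gives
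\begin{equation}
\sum_sc_s\big[\phi(y_s)-\phi(y^*_s)\big]=\kappa\,\tilde A_\gamma(z^1-z^*)+\sum_{j\le s}c_s\bar\beta_j\,B_{js}e_j .
\label{eq:lin}
\end{equation}
The matrices $B_{js}$ do not depend on $z^1$ and have norm at most $C$. The matrix $\tilde A_\gamma$ is $A_\gamma$ evaluated on $y^*$, with each factor $J$ replaced by the corresponding $\chi J_0$.

Only pairs $j\le s$ occur in Eq.~\eqref{eq:lin}, and for these $|c_s|\bar\beta_j\le\kappa|\gamma|$. Put $\hat\gamma=\gamma/|\gamma|$. By Eq.~\eqref{eq:relation} and Lemma~\ref{lem:rem}, the vector $\tilde A_{\hat\gamma}z^1$ lies in one of $e^{k\alpha N}$ fixed balls of radius $\lambda/|\gamma|+C\alpha$.

\emph{Step 4: The small-ball estimate.} The matrices $J^*$ and $J_0$ differ by rank at most one, and $\chi_t\to1$. By Lemma~\ref{lem:spec}, the singular-value distribution of $\tilde A_{\hat\gamma}$ is therefore as close to $\nu_{\hat\gamma}$ as we wish, once $\delta$ is small and $t_1$ is large.

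By Eq.~\eqref{eq:rough}, there is $\lambda_1>0$ with $\Psi_{\hat\gamma}(\lambda_1)\ge W_0$ for all $|\hat\gamma|=1$. Enlarge the balls to radius $\max(\lambda/|\gamma|,\lambda_1)+C\alpha$. For radii at least $\lambda_1$ and laws on a fixed bounded interval, the supremum in Eq.~\eqref{eq:chernoff} is attained at bounded $u$, and $\Psi$ is uniformly continuous in the law and the radius. Choose $\alpha$ small, then $\rho_0$ from Lemma~\ref{lem:rem}, and then $\delta$ and $t_1$. Since $\Psi_{\hat\gamma}(\lambda/|\gamma|)=\Psi_\gamma(\lambda)$, the measure of our set is at most
\[
\exp\big(-N\big[\min\{\Psi_\gamma(\lambda),W_0\}-\eta/4\big]\big).
\]

It remains to check that $\gamma$ obeys Eq.~\eqref{eq:expanding}. If $\sigma=1$, then $\gamma$ is a product array with $\gamma_{1k}=gh\chi_t\ge gh/2$, and this is our hypothesis. If $\sigma<1$, then $\max_j|\beta_j|=\rho_0$, so $|\gamma|\ge g\rho_0/\kappa_*$. In that case Eq.~\eqref{eq:rough} gives Eq.~\eqref{eq:expanding}, provided that $\kappa_*$ is small. None of the constants chosen depends on $T$. Summing over the cells proves Eq.~\eqref{eq:tail}, and with it Proposition~\ref{prop:block}.

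\begin{thebibliography}{99}
\bibitem{gao} P. Gao and S. Ganguli, Curr. Opin. Neurobiol. \textbf{32}, 148 (2015).
\bibitem{jazayeri} M. Jazayeri and S. Ostojic, Curr. Opin. Neurobiol. \textbf{70}, 113 (2021).
\bibitem{beiran} M. Beiran and A. Litwin-Kumar, \emph{Prediction of neural activity in connectome-constrained recurrent networks}, Nat. Neurosci. (2025).
\bibitem{scs} H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{cal} D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, \emph{Dimension of activity in random neural networks}, Phys. Rev. Lett. \textbf{131}, 118401 (2023), arXiv:2207.12373.
\bibitem{shen} X. Shen and Y. Hu, arXiv:2508.05288.
\bibitem{clarklin} D. G. Clark, \emph{Linear equivalence of nonlinear recurrent neural networks}, arXiv:2604.23489.
\bibitem{ky} J. L. Kaplan and J. A. Yorke, Lecture Notes in Math. \textbf{730}, 204 (1979); P. Frederickson, J. L. Kaplan, E. D. Yorke, and J. A. Yorke, J. Differ. Equations \textbf{49}, 185 (1983).
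\bibitem{engelken} R. Engelken, F. Wolf, and L. F. Abbott, \emph{Lyapunov spectra of chaotic recurrent neural networks}, arXiv:2006.02427.
\bibitem{clarklyap} D. G. Clark, \emph{Lyapunov spectrum of random neural networks}, arXiv:2610.12426.
\bibitem{wang} H. A. Wang and W. P. Dai, \emph{Full Lyapunov spectra of random neural networks, Part I}, arXiv:2610.14922.
\bibitem{pesin} Ya. B. Pesin, Russ. Math. Surv. \textbf{32}(4), 55 (1977).
\bibitem{douady} A. Douady and J. Oesterl\'e, C. R. Acad. Sci. Paris A \textbf{290}, 1135 (1980).
\bibitem{ledrappier} F. Ledrappier, Commun. Math. Phys. \textbf{81}, 229 (1981).
\bibitem{young} L.-S. Young, Ergodic Theory Dynam. Systems \textbf{2}, 109 (1982).
\bibitem{ly} F. Ledrappier and L.-S. Young, Commun. Math. Phys. \textbf{117}, 529 (1988).
\bibitem{groger} M. Gr\"oger and B. R. Hunt, \emph{Coupled skinny baker's maps and the Kaplan--Yorke conjecture}, arXiv:1303.0030.
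\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{bayati} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011).
\bibitem{baxendale} P. H. Baxendale and D. W. Stroock, Probab. Theory Relat. Fields \textbf{80}, 169 (1988).
\bibitem{hunt} B. R. Hunt and V. Yu. Kaloshin, Nonlinearity \textbf{12}, 1263 (1999).
\bibitem{wu} Y. Wu and S. Verd\'u, IEEE Trans. Inf. Theory \textbf{56}, 3721 (2010).
\bibitem{yadav} A. Yadav, V. Shaidurov, and J. Kadmon, \emph{Predictable mean-field chaos in random recurrent neural networks}, arXiv:2606.08805.
\bibitem{mingo} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices} (Springer, 2017).
\end{thebibliography}

\end{document}
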